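# Adversarial MDPs with Immediate Total Costs and Delayed Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial Markov decision processes (MDPs), delaying the feedback by $d$ episodes adds order $\sqrt{dK}$ to the regret over $K$ episodes. We ask what remains of this term when one number, the total cost of the episode, is reported at once, and only the trajectory and its per-step costs arrive late. We show that the delay term no longer grows with $K$, up to logarithms. With known transitions, $S$ states, $A$ actions and horizon $H$, the minimax expected regret is $\widetilde\Theta(H\sqrt{SAK}+H^2S\sqrt{Ad})$ for every $d\le K$, once $K$ exceeds a polynomial in $H,S,A$. For arbitrary unknown delays with sum $D$, the usual $\sqrt D$ becomes $D^{1/4}$. With unknown transitions we obtain $\widetilde O(H^{5/2}\sqrt{SAK}+H^3d)$ plus a lower-order term. Here linear dependence on $d$ is necessary unless $d$ is exponential in $H$.

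## 1 Introduction

When a policy runs on a remote device, the parts of its feedback travel at different speeds. The outcome of an episode is a single number and can be sent immediately. The log of visited states and individual costs is large, and may be uploaded much later.

Lancewicki, Rosenberg and Mansour (2022) introduced adversarial MDPs with delayed feedback, and distinguished *delayed costs* from *delayed trajectories*. In their models, and in the later ones known to us, the trajectory arrives no later than the costs. A term of order $\sqrt{dK}$ is then unavoidable. We ask about the opposite order:

*What is the price of a late trajectory when the total cost of the episode is observed immediately?*

With known transitions there are two obvious strategies. Waiting for the trajectories gives regret $H\sqrt{SAK}+H\sqrt{dK}$. Using only the totals turns the problem into a linear bandit with regret $H^2S\sqrt{AK}$. The better of the two matches the non-delayed rate only for $d\lesssim SA$.

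We prove that the non-delayed rate survives up to $d\approx K/(H^2S)$, and no further. Thus delays that are linear in the length of the run can be free. With unknown transitions the price of delay is still additive, but it rises from $\sqrt d$ to $d$. Table 1 collects the bounds.

| | Known transitions | Unknown transitions |
|---|---|---|
| Delayed costs (earlier work) | $H\sqrt{SAK}+H\sqrt{dK}$ | $H^2S\sqrt{AK}+H\sqrt{dK}+\mathrm{poly}\cdot d$, or $H^3\sqrt{SAK}+H^3\sqrt{dK}$ with immediate trajectories |
| Totals only (earlier work) | $H^2S\sqrt{AK}$ | exponential in $H$ |
| **This paper** | $H\sqrt{SAK}+H^2S\sqrt{Ad}$ | $H^{5/2}\sqrt{SAK}+H^3d$ |
| **Lower bound** | $H\sqrt{SAK}+H^2S\sqrt{Ad}$ | $H^{3/2}\sqrt{SAK}+H\min\{d,A^{\lfloor H/2\rfloor}\}$ |

*Table 1: Regret for a fixed delay $d\le K$, omitting logarithms and terms independent of $K$ and $d$.*

### 1.1 Related work

**Delays in RL.** Jin et al. (2022) obtained $\sqrt{K+D}$ regret under bandit feedback. The three bounds in the first row of Table 1 are due to van der Hoeven et al. (2023), Zierahn et al. (2025) and Kulkarni et al. (2026), respectively. The last of these leaves delayed trajectories for future work. Additive delay terms are known for *stochastic* costs (e.g., Yang et al. 2023).

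**Adversarial MDPs.** Without delays, the minimax regret is $\widetilde\Theta(H\sqrt{SAK})$ for known transitions, attained by O-REPS (Zimin and Neu 2013). For unknown transitions and large $K$ it is $\widetilde\Theta(H^{3/2}\sqrt{SAK})$ (Domingues et al. 2021; Li and Tsuchiya 2026; Zhang 2026).

**Learning from totals.** Cohen et al. (2021) observe the total together with the trajectory. If no trajectory ever arrives, the linear bandit algorithm of Bubeck et al. (2012) gives the bound in Table 1 for known transitions. For unknown transitions, Zhuo et al. (2026) prove an exponential lower bound.

**Early hints about late feedback.** Rakhlin and Sridharan (2013, §6.1) combine immediate bandit feedback with delayed full information to obtain variance-type bounds. Flaspohler et al. (2021) and Bar-On and Mansour (2024) bound the regret by the accumulated inaccuracy of preliminary feedback. Our preliminary estimates are very inaccurate in every episode, so we rely on their unbiasedness instead.

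## 2 Setting

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, transition function $p$ and initial state $s_{\rm init}$. We attach the step to the state, so there are $HS$ states $s$ and $N=HSA$ *pairs* $i=(s,a)$. An oblivious adversary fixes costs $c^k\in[0,1]^N$ and delays $d^k\ge0$ for $K\ge4$ episodes.

In episode $k$ the learner picks a Markov policy $\pi^k$, whose execution generates pairs $i^k_1,\dots,i^k_H$. Feedback comes in two parts:

- At the end of episode $k$, the learner observes the total $Y^k=\sum_h c^k(i_h^k)$.
- At the end of episode $k+d^k$, it observes the index $k$, the trajectory, and the costs $c^k(i_h^k)$ along it.

Costs off the trajectory are never revealed. Let $q^\pi(i)$ be the probability that $\pi$ visits $i$, and let $q^\star$ be this *occupancy measure* for the best policy in hindsight. The regret is
$$\mathcal R_K=\mathbb E\sum_{k=1}^K\langle q^{\pi^k}-q^\star,c^k\rangle .$$

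**Notations.** Let $D=\sum_kd^k$, $d_{\max}=\max_kd^k$, and $M=\max_k|\{j\le k:j+d^j\ge k\}|$, the largest number of simultaneously missing trajectories. Put $L=\ln(NK)\ge2$. The letter $C$ denotes a sufficiently large absolute constant, and $\widetilde O$ hides powers of $L$.

We write $q(s)=\sum_aq(s,a)$, and use $x_i$ and $x(i)$ interchangeably. For a policy $\pi$ and a function $f$ on pairs, let $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$ and $f^\circ=f-\pi f$. Every occupancy measure satisfies
$$\sum_iq(i)\langle p(\cdot|i),F\rangle=\sum_sq(s)F(s)-F(s_{\rm init})\tag{1}$$
for every function $F$ on states, taken to be zero after step $H$. This gives the value difference lemma: $\langle q^{\pi'}-q^\pi,c\rangle=\langle q^{\pi'},Q^\circ\rangle$, where $Q$ is the $Q$-function of $\pi$ under $c$.

## 3 Warm-up: probes, blocks and momentum

To *probe* a fully supported policy $\pi$, draw an action $\sigma(s)\sim\pi(\cdot|s)$ independently for every state, and execute the deterministic policy $\sigma$. The trajectory has the same law as under $\pi$. From the total alone, the learner can form the score-function estimate (Williams 1992)
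$$g(s,a)=Y\Big(\frac{\mathbb I\{\sigma(s)=a\}}{\pi(a|s)}-1\Big).$$

**Lemma 1.** $\mathbb E\,g(s,a)=q^\pi(s)\,Q^\circ(s,a)$.

*Proof.* The mean equals $\mathbb E[Y\mid\sigma(s)=a]-\mathbb EY$. Conditioning changes the policy only at $s$, so the value difference lemma applies. ∎

Split time into *blocks* of $m$ episodes. As in Weinberger and Ordentlich (2002), we alternate between independent copies of an algorithm: one plays the odd blocks and one plays the even blocks. Call episode $k$ *late* if $d^k>m$. The trajectory of every other episode arrives before its copy plays again.

The following intuition guides both algorithms. Let $a^t$ be the advantage of some action in episode $t$ of a block. A learner with rate $\eta$ that updates once per block loses about $\eta(\sum_ta^t)^2$, which produces $\sqrt{dK}$. Now shift the probability of the action by $-2\eta\sum_{t'<t}a^{t'}$. This gains
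$$2\eta\sum_{t'<t}a^{t'}a^t=\eta\Big(\sum_ta^t\Big)^2-\eta\sum_t(a^t)^2.\tag{2}$$
The shift is linear in the past, so using unbiased estimates leaves its expected gain unchanged. The difficulty is that the shifted probabilities must remain a policy.

## 4 Anchored O-REPS

Assume $p$ is known, and delete unreachable states. Let $\mathcal Q$ be the polytope of occupancy measures and $T$ the linear span of $\mathcal Q-\mathcal Q$. Let $q^0$ be the average, over pairs $i$, of an occupancy measure maximizing $q(i)$. Set $\mathcal Q'=(1-\frac1K)\mathcal Q+\frac1Kq^0$. Then $0<u_i\le NKy_i$ for all $u,y\in\mathcal Q'$.

Each block starts at an *anchor* $y\in\mathcal Q'$ and runs mirror descent on the totals. The regularizer is exactly quadratic in a coordinate until that coordinate moves by a quarter of its value. The coordinate is then *released* and receives a barrier with a larger learning rate. When the trajectories arrive, they replace the noisy estimates in the directions that were still quadratic, and the anchor takes one step.

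Set $b=512$, $\kappa=8b+9$, $\chi=1-1/L$, $f_s(x)=\sum_ax(s,a)^\chi$, and
$$\alpha=\sqrt{K/(SA)}+CL\big(H\sqrt{m/A}+H^2S\sqrt A\big),$$
$$\Psi(x)=-\alpha\sum_i\ln x_i-\alpha AL\sum_s\ln f_s(x).$$
Given an anchor $y$, define for $i=(s,a)$
$$\psi_i(z)=-\alpha\ln z-\frac{\alpha AL\,z^\chi}{f_s(y)},\qquad (v,v')=b\sum_i\psi_i''(y_i)v_iv_i',\qquad\|v\|^2=(v,v).$$
We write $D_\Psi$ and $D_{\psi_i}$ for Bregman divergences.

A set $J$ of pairs *saturates* $s$ if $\sum_{a:(s,a)\in J}y(s,a)\ge y(s)/3$. Let $\bar J$ consist of $J$ and all pairs of saturated states, and let $T(J)=\{v\in T:v_i=0\ \forall i\in\bar J\}$. For a vector $c$, define $P_Jc\in T(J)$ by $(P_Jc,v)=\langle c,v\rangle$ for all $v\in T(J)$.

> **Algorithm 1: Anchored O-REPS (one copy).** Start with $y=\arg\min_{\mathcal Q'}\Psi$. For each block:
>
> 1. Set $x^1=y$ and $J^1=\emptyset$.
> 2. In episode $t$, probe $\pi^t(a|s)=x^t(s,a)/x^t(s)$ and set $\tilde c^t(s,a)=g^t(s,a)/x^t(s)$. Update
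> $$x^{t+1}=\arg\min_{x\in y+T}\ \langle x,\tilde c^t\rangle+D^t(x,x^t),\qquad J^{t+1}=J^t\cup\{i:|x_i^{t+1}-y_i|\ge y_i/4\},$$
> where $D^t(x,x')=\frac b2\sum_{i\notin J^t}\psi_i''(y_i)(x_i-x_i')^2+\sum_{i\in J^t}D_{\psi_i}(x_i,x_i')$.
> 3. Before this copy's next block, set $\hat c_i^t=c_i^t\,\mathbb I\{i\text{ visited in }t\}/x_i^t$ for each $t$ that is not late, and
> $$\zeta=\sum_{t\text{ not late}}P_{J^t}(\tilde c^t-\hat c^t),\qquad\ell(v)=\sum_t\langle v,\tilde c^t\rangle-(v,\zeta).$$
> 4. Replace $y$ by $\arg\min_{u\in\mathcal Q'}\ \ell(u-y)+\kappa D_\Psi(u,y)$.

Each update is a convex program in at most $N$ variables.

**Theorem 1.** *With known transitions, block length $m\le2K$ and $n_{\rm late}$ late episodes, Anchored O-REPS guarantees*
$$\mathcal R_K=\widetilde O\Big(H\sqrt{SAK}+H^2S\sqrt A\Big(\sqrt m+\frac{n_{\rm late}}{\sqrt m}\Big)+H^3S^2A^{3/2}\Big).$$

*Proof sketch (full proof in Appendix A).* Mirror descent pays for the variance of its estimates. In the quadratic directions, the negative term $-\frac12\|\text{displacement}\|^2$ returns this payment in expectation.

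The released set $J$ depends on the noise, which creates a correlation between drift and noise. However, the drift lies in a subspace of dimension at most $2|\bar J|+1$ that is determined by $\bar J$. A union bound over these subspaces, as in model selection (Birgé and Massart 2001), bounds the correlation by a small multiple of $\alpha|\bar J|$.

The releases themselves pay for this. Raising a learning rate creates negative regret (cf. Agarwal et al. 2017), here of order $\alpha|\bar J|$. ∎

### 4.1 Large and unknown delays

**Corollary 1.** *With known transitions and no knowledge of the delays, one can guarantee*
$$\mathcal R_K=\widetilde O\big(H\sqrt{SAK}+H^2S\sqrt A\,\min\{\sqrt{d_{\max}},D^{1/4}\}+H^3S^2A^{3/2}\big).$$
*If the delays are given in advance, the minimum can be replaced by $\sqrt M$.*

*Proof.* Start with $m=1$. Lateness of episode $k$ is detected at the end of episode $k+m$. Restart with $2m$ once $m+1$ episodes of the current phase are known to be late. The phases are deterministic, and each has at most $2m+1$ late episodes. A phase with $m\ge\min\{d_{\max},\sqrt D,K\}$ never ends. Apply Theorem 1 to each of the $O(L)$ phases, padded with episodes of zero cost and zero delay.

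If the delays are given, cap them at $K$ and run a separate pair of copies for each class $\{k:2^l\le d^k+1<2^{l+1}\}$. The blocks of a class are its intersections with consecutive time windows of length $2^{l+1}$. Its episodes in half a window are simultaneously missing, so a block has at most $m=2M$ episodes. All of them are revealed before their copy plays again. Appendix A covers such blocks, with no episode counted as late. ∎

## 5 Momentum policy optimization

With unknown transitions, neither $\mathcal Q$ nor the importance weights are available. We therefore freeze a policy for each block and probe it in about half of the episodes. Since this policy is fixed, plain averages over visits estimate its $Q$-function without bias. The other episodes apply the shift (2) to recover what freezing loses. The shift needs visitation probabilities only up to constant factors, and the previous block supplies these.

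Set
$$\iota=CL,\qquad\tau_0=CH^2m,\qquad\theta=CH^2\iota\,m^{3/2},\qquad\gamma=1/(CH^2AN\iota).$$
Subscripts $j$ index the blocks of one copy, and $^\circ$ refers to the policy $\pi_j$ of the block in question. Let $n_j(i)$ count the probes of block $j$ that visit $i$.

> **Algorithm 2: Momentum PO (one copy).** In block $0$, play the uniform policy $\pi_0$, making each episode a probe with probability $1/2$. Set weights $\omega_1\equiv1$, temperatures $\tau_0(i)=\tau_0$, and $\hat Q_0\equiv0$. For $j\ge1$:
>
> 1. Put $\nu_j=n_{j-1}+\iota$. Call $i$ *rare* if $n_{j-1}(i)<\iota$.
> 2. Let $i^*$ attain $\theta_j=\min_i\tau_{j-1}(i)\nu_j(i)$. Set $\tau_j=\tau_{j-1}$. If $\theta_j<\theta$, multiply $\tau_j(i^*)$ by $1+\gamma$ and call the block *heated*.
> 3. Call $i$ *active* if it is not rare and $\tau_j(i)\nu_j(i)\ge\theta$. Set
> $$\pi_j(a|s)\propto\frac{\omega_j(s,a)}{\tau_j(s,a)},\qquad\beta_j=\frac{2(\hat Q_{j-1}^\circ)^2}{\tau_{j-1}}+\iota(\tau_j-\tau_{j-1}).$$
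> 4. In episode $t$, with probability $1/2$ probe $\pi_j$ and compute $g^t$. Otherwise set $g^t=0$, draw a uniform step $h$, and play $\pi_j$ with its step $h$ replaced by $\pi_j(a|s)(1-(z^t)^\circ(s,a))$. Here $z^t$ vanishes on inactive pairs, and on active pairs $i=(s,a)$,
> $$z^t(i)=\operatorname{clip}_{[-1/2,1/2]}\Big(\frac{2^{12}Hm}{\tau_j(i)\nu_j(i)}\sum_{t'<t}\pi_j(a|s)\,g^{t'}(i)\Big).$$
> 5. When the trajectories arrive, compute $\hat Q_j$ and $\hat B_j$ as below. Set $r_j=(\hat B_j-\hat Q_j)^\circ$ and $\omega_{j+1}=\max\{1,\omega_j(1+r_j/\tau_j)\}$.

Consider a probe $t$ with trajectory $i_1,\dots,i_H$ and a step $h$. Let $h^*\ge h$ be the first step from $h$ on whose pair is rare, or $H+1$ if there is none. The *stopped cost* and *stopped bonus* from step $h$ are
$$m\sum_{h\le l<h^*}c^t(i_l)\qquad\text{and}\qquad2\sum_{l=h}^H\Big(1+\frac1H\Big)^{l-h}\cdot\begin{cases}\beta_j(i_l)&l<h^*,\\ \|\beta_j\|_\infty&l\ge h^*.\end{cases}$$
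Their averages over the probes with $i_h=i$ define $\hat Q_j(i)$ and $\hat B_j(i)$. For rare or unvisited pairs, use the values given by $h^*=h$.

The weight update is Prod with multiple learning rates (Gaillard et al. 2014). The dilation by $1+1/H$ is due to Luo et al. (2021), and paying for changes of learning rate through bonuses follows Dann et al. (2023).

**Theorem 2.** *With unknown transitions and $m\ge\max\{d_{\max},\sqrt{SAK/H}\}$, Momentum PO has regret $\widetilde O(H^3m+N^8)$. With doubling, and no knowledge of the delays,*
$$\mathcal R_K=\widetilde O\big(H^{5/2}\sqrt{SAK}+H^3d_{\max}+(HSA)^8\big).$$

*Proof sketch (full proof in Appendix B).* The regret of the frozen policies is dominated by a sum $W$ of squared block advantages, which may be linear in $K$. The bonuses ensure that $W$ is weighted by the learner's occupancy measure rather than by $q^\star$. A value is linear in the policy of a single step, so (2) applies to the shifted episodes. They gain $128W$, while freezing loses at most $96W$. ∎

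## 6 Additional results and discussion

**Lower bounds.** The next theorem is proved in Appendix C.

**Theorem 3.** *Let $H,S\ge2$.*

1. *For every delay sequence, even one given in advance, every algorithm has regret $\widetilde\Omega(\min\{HM,H^2S\sqrt{AM}\})$ on some instance with known transitions.*
2. *With unknown transitions and fixed delay $d$, every algorithm has regret $\Omega(H\min\{d,K,A^{\lfloor H/2\rfloor}\})$ on some instance.*

**Corollary 2.** *Let $H,S\ge2$ and $K\ge H^4S^3A^2$. With known transitions, the minimax regret is $\widetilde\Theta(H\sqrt{SAK}+H^2S\sqrt{A\,\delta})$, where*

- *$\delta=d$ for a fixed delay $d\le K$;*
- *$\delta=\sqrt D$ for unknown delays with sum at most $D\le K^2$;*
- *$\delta=M$ for any delay sequence given in advance.*

*Proof.* The upper bounds are Corollary 1, since $H^3S^2A^{3/2}\le H\sqrt{SAK}$. The bound $\Omega(H\sqrt{SAK})$ holds without delays (Zimin and Neu 2013), and it dominates $H^2S\sqrt{AM}$ when $M\le H^2S^2A$. For larger $M$, use Theorem 3. A fixed delay has $M\ge d$. The delays $d^k=(\lfloor\sqrt D\rfloor-k)_+$ have sum at most $D$ and $M\ge\lfloor\sqrt D\rfloor$. ∎

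**Open problems.** With unknown transitions, our upper and lower bounds differ by powers of $H$, and we have not optimized the lower-order term. All guarantees are in expectation and use the obliviousness of the adversary. The upper bounds also hold if the $H$ individual costs are reported immediately, but their dependence on $H$ may then be improvable.

## Appendix A: Proof of Theorem 1

Fix a block of $n\le m$ episodes and condition on everything before it. The anchor $y$ and the vector $X=\sum_tc^t$ are then deterministic. Let $\mathbb E_t$ condition on all episodes before $t$, including their unobserved trajectories. Write $P^t=P_{J^t}$ and $J=J^{n+1}$. Orthogonality refers to $(\cdot,\cdot)$ unless stated otherwise. Define
$$w_i(z)=z^2\psi_i''(z)=\alpha+\frac{\alpha A\chi z^\chi}{f_s(y)},\qquad w_i=w_i(y_i),\qquad w(J)=\sum_{i\in J}w_i,$$
$$\|v\|_t^2=\sum_i\psi_i''(x_i^t)v_i^2\ \ge\ \alpha\sum_i(v_i/x_i^t)^2.$$
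The function $\psi_i''$ decreases and $w_i(\cdot)$ increases. In particular, $\psi_i''(x_i^t)\le b\,\psi_i''(y_i)$ for $i\notin J^t$. Put $G=2\sqrt{H^3S/\alpha}$ and $V=11H^2m/(\alpha A)$. By the choice of $\alpha$,
$$V\le11\alpha/(CL)^2,\qquad NG^2\le4\alpha/(CL)^2.\tag{3}$$

### A.1 Basic estimates

Lemmas 2 and 3 assume that $x^t$ is a positive occupancy measure. Lemma 4 propagates this by induction.

**Lemma 2.** *Let $u\in\mathcal Q'$ and $\varrho=u_i/y_i-1$.*

- *(a) $\sum_iD_{\psi_i}(u_i,y_i)\le D_\Psi(u,y)$.*
- *(b) If $|e|\le1$, then $w_ie\varrho\le w_ie^2/8+8D_{\psi_i}(u_i,y_i)$.*
- *(c) If $|z-y_i|\le y_i/2$, then $D_{\psi_i}(u_i,z)\le9D_{\psi_i}(u_i,y_i)+w_i$.*
- *(d) If $J^t$ does not saturate $s$, then $w_i(x_i^t)\ge\alpha A\pi^t(a|s)/11$ for all $i=(s,a)$. Moreover, $w(J)\ge\alpha|\bar J|/34$.*

*Proof.* (a) The difference is $\alpha AL\sum_s(R_s-1-\ln R_s)\ge0$, where $R_s=f_s(u)/f_s(y)$.

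(b) We have $\psi_i''(z)\ge w_i/\max\{z,y_i\}^2$. Integrating twice,
$$D_{\psi_i}(u_i,y_i)\ge\frac{w_i\varrho^2}{2(1+|\varrho|)}\ge\frac{w_i}4\min\{\varrho^2,|\varrho|\}.$$
Now use $e\varrho\le e^2/8+2\min\{\varrho^2,|\varrho|\}$.

(c) Since $\psi_i''(z')\le w_i/\min\{z',y_i\}^2$, we get $|\psi_i'(z)-\psi_i'(y_i)|\le w_i/y_i$ and $D_{\psi_i}(y_i,z)\le w_i/2$. The three-point identity gives $D_{\psi_i}(u_i,z)\le D_{\psi_i}(u_i,y_i)+w_i/2+w_i|\varrho|$. Apply (b) with $e=\pm1$.

(d) For unsaturated $s$ we have $x^t(s)\ge\frac34\cdot\frac23y(s)=y(s)/2$. Also $f_s(y)\le A^{1/L}y(s)^\chi\le\mathrm e\,y(s)^\chi$. Hence
$$w_i(x_i^t)\ge\frac{\alpha A}{2\mathrm e}\Big(\frac{\pi^t(a|s)}2\Big)^\chi\ge\frac{\alpha A\pi^t(a|s)}{11}.$$
The case $t=1$ shows that each saturated state contributes at least $\alpha A/33$ to $w(J)$. Combine this with $w(J)\ge\alpha|J|$. ∎

**Lemma 3.** *Let $e\in\{\tilde c^t,\hat c^t\}$ and $v\in T$. Then*
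$$\mathbb E_t\langle v,e\rangle=\langle v,c^t\rangle,\qquad|\langle v,e\rangle|\le G\|v\|_t,\qquad\mathbb E_t\langle v,e\rangle^2\le H^2\sum_{i=(s,a)}\pi^t(a|s)(v_i/x_i^t)^2.$$
*If $v\in T(J^t)$, the last two bounds are at most $G\|v\|$ and $V\|v\|^2/m$.*

*Proof.* By Lemma 1, $\mathbb E_t\tilde c^t$ is the advantage $Q^\circ$ of $\pi^t$. It agrees with $c^t$ on $T$ by the value difference lemma. Unbiasedness of $\hat c^t$ is immediate.

Put $\phi=v/x^t$. Then $\langle v,\tilde c^t\rangle=Y\sum_s\phi^\circ(s,\sigma(s))$. Here $0\le Y\le H$, and the at most $HS$ summands are independent, centered and bounded by $2\max_a|\phi(s,a)|$. This gives both bounds for $\tilde c^t$.

For $\hat c^t$, use $\langle v,\hat c^t\rangle^2\le H\sum_h\phi(i_h)^2$ and $x^t(s,a)\le\pi^t(a|s)$. The last claim follows from Lemma 2(d) and $\|v\|_t\le\|v\|$. ∎

Let $T_1(J)$ be the orthogonal complement of $T(J)$ in $T$. Its dimension is at most $|\bar J|$. Define $\mathrm{stab}^t=\langle x^t-x^{t+1},\tilde c^t\rangle-D^t(x^{t+1},x^t)$.

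**Lemma 4.** *We have $|x_i^{t+1}-x_i^t|\le x_i^t/5$ for all $i$, and $x^{t+1}-x^t\in-P^t\tilde c^t+T_1(J^t)$. Moreover,*
$$\mathbb E_t\,\mathrm{stab}^t\le\tfrac12\mathbb E_t\|P^t\tilde c^t\|^2+V|\bar J^t|/m.$$

*Proof.* Let $\Phi(v)=\langle v,\tilde c^t\rangle+D^t(x^t+v,x^t)$. On the ball $\|v\|_t\le\sqrt\alpha/5$ we have $|v_i|\le x_i^t/5$, and therefore $D^t(x^t+v,x^t)\ge\frac13\|v\|_t^2$. On its boundary, $\Phi\ge\alpha/75-G\sqrt\alpha/5>0$ by (3). By convexity, the minimizer of $\Phi$ over any subspace of $T$ lies in this ball.

For $v_0\in T(J^t)$ and $v_1\in T_1(J^t)$,
$$\Phi(v_0+v_1)=\langle v_0,\tilde c^t\rangle+\tfrac12\|v_0\|^2+\Phi(v_1).$$
So the minimizer has $v_0=-P^t\tilde c^t$. If $(e_l)$ is a $\|\cdot\|_t$-orthonormal basis of $T_1(J^t)$, then $-\min\Phi(v_1)\le\frac34\sum_l\langle e_l,\tilde c^t\rangle^2$.

The numbers $\Lambda_i=\psi_i''(x_i^t)\sum_le_{l,i}^2$ lie in $[0,1]$ and sum to at most $|\bar J^t|$. There are at most $|\bar J^t|/A$ saturated states. By Lemmas 3 and 2(d),
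$$\tfrac34\sum_l\mathbb E_t\langle e_l,\tilde c^t\rangle^2\le\tfrac34H^2\sum_{i=(s,a)}\frac{\pi^t(a|s)\Lambda_i}{w_i(x_i^t)}\le\tfrac34H^2\,\frac{(11+1)|\bar J^t|}{\alpha A}\le\frac{V|\bar J^t|}m.\qquad∎$$

### A.2 Failure events

Let $\xi=\sum_tP^t(\tilde c^t-c^t)$. For a set $I$ of pairs, define the deterministic subspace
$$E(I)=\mathbb R^{\bar I}+T_1(I)+\operatorname{span}(P_IX),$$
where $\mathbb R^{\bar I}$ denotes the vectors supported on $\bar I$. It depends only on $\bar I$ and has dimension at most $2|\bar I|+1$. Let $Z(I)$ be the norm of the projection of $\xi$ onto $E(I)$. The failure events are:

- $F_1$: $|\zeta_i|>y_i/2$ for some $i$.
- $F_2$: $Z(I)^2>\alpha|\bar I|/300$ for some nonempty $I$.

**Lemma 5.** $\Pr(F_1\cup F_2)\le3(NK)^{-4}$.

*Proof.* Freedman's (1975) inequality states that a martingale with increments bounded by $R$ and total conditional variance at most $v$ exceeds $\sqrt{2v\lambda}+R\lambda$ in absolute value with probability at most $2\mathrm e^{-\lambda}$.

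Fix a unit vector $e$ and apply Lemma 3 to its projections onto the spaces $T(J^t)$. Then $(e,\xi)$ and $(e,\zeta)$ are martingale sums with $R=2G$, and with $v=V$ and $v=4V$, respectively.

For $F_1$, take unit coordinate vectors and $\lambda=5L$. By (3), $\sqrt{bw_i}\,|\zeta_i|/y_i=O(\sqrt\alpha/C)$ for all $i$, except with probability $2(NK)^{-4}$.

For $F_2$, take a $1/2$-net of the unit sphere of each $E(I)$ with $|\bar I|=r$. Together these nets have at most $N^r5^{3r}\le(NK)^{4r}$ points. With $\lambda=9rL$, the bound $r\le N$ and (3) give $Z(I)=O(\sqrt{\alpha r}/C)$. The exceptional probabilities sum to at most $(NK)^{-4}$. ∎

### A.3 The regret of one block

**Lemma 6.** *Let $\Delta=\sum_t\langle x^t-y,\tilde c^t\rangle-\min_{u\in\mathcal Q'}\{\ell(u-y)+\kappa D_\Psi(u,y)\}$. If the block has $n'$ late episodes, then*
$$\mathbb E\Delta\le Hn/\alpha+3H^3Sn'/\alpha+O(\alpha/K).$$

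*Proof.* Let $u$ attain the minimum and put $v=u-y$. Let $y_i+\rho_i$ be the value of coordinate $i$ when it is released, or $x_i^{n+1}$ if it never is. Lemma 4 gives $|\rho_i|\le y_i/2$ for all $i$. For $i\in J$ we also have $|\rho_i|\ge y_i/4$.

First-order optimality gives
$$\langle x^t-u,\tilde c^t\rangle=D^t(u,x^t)-D^t(u,x^{t+1})+\mathrm{stab}^t.$$
Sum over $t$, one coordinate at a time. The quadratic parts telescope to $(\rho,v)-\frac12\|\rho\|^2$. The remaining parts telescope to at most $\sum_{i\in J}D_{\psi_i}(u_i,y_i+\rho_i)$. By Lemma 2(a,c),
$$\Delta\le\big[(\rho+\zeta,v)-8bD_\Psi(u,y)\big]-\tfrac12\|\rho\|^2+w(J)+\sum_t\mathrm{stab}^t.$$

Define the drift $\mu=\rho+\xi$. Outside $F_1$, Lemma 2(a,b) bounds the bracket by
$$\tfrac18\|\rho+\zeta\|^2\le\tfrac14\|\mu\|^2+\tfrac14\|\xi-\zeta\|^2.$$
On every outcome we have $\|y\|^2\le2b\alpha N$, $\|\rho\|\le\|y\|$, $\|v\|\le NK\|y\|$ and $\|\zeta\|,\|\xi\|\le2Gm$. So both the bracket and $\|\xi\|^2$ are at most $O(\alpha(NK)^2)$. By Lemma 5, their contribution on the failure events is $O(\alpha/K)$. Expanding $\|\rho\|^2=\|\mu-\xi\|^2$ gives
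$$\mathbb E\Delta\le\underbrace{\mathbb E\Big[\sum_t\mathrm{stab}^t-\tfrac12\|\xi\|^2\Big]}_{(A)}+\underbrace{\tfrac14\mathbb E\|\xi-\zeta\|^2}_{(B)}+\underbrace{\mathbb E\Big[w(J)+(\mu,\xi)-\tfrac14\|\mu\|^2\Big]}_{(C)}+O(\alpha/K).$$

**Bounding term (A).** For every vector $c$, Cauchy–Schwarz gives
$$\|P^tc\|^2\le\sum_{i\notin J^t}c_i^2y_i^2/(b\alpha).\tag{4}$$
Martingale increments are orthogonal, so $\mathbb E\|\xi\|^2=\sum_t\mathbb E[\|P^t\tilde c^t\|^2-\|P^tc^t\|^2]$. Lemma 4, (4) and $\sum_iy_i=H$ yield
$$(A)\le Hn/(b\alpha)+V\,\mathbb E|\bar J|.$$

**Bounding term (B).** The martingale $\xi-\zeta$ has increment $P^t(\hat c^t-c^t)$ if $t$ is not late. By (4) and $x_i^t\ge3y_i/4$ for $i\notin J^t$, its second moment is at most $2H/(b\alpha)$. If $t$ is late, the increment is $P^t(\tilde c^t-c^t)$. Lemma 3, summed over an orthonormal basis of $T(J^t)$, bounds its second moment by $NV/m=11H^3S/\alpha$. Hence
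$$(B)\le Hn/(b\alpha)+3H^3Sn'/\alpha.$$

**Bounding term (C).** We first show that $\mu\in E(J)$. The vector $\rho-(x^{n+1}-y)$ is supported on $J$. By Lemma 4 and $T_1(J^t)\subseteq T_1(J)$,
$$x^{n+1}-y+\xi\in-\sum_tP^tc^t+T_1(J).$$
Finally, $P^tc^t-P_Jc^t\in T_1(J)$, because both vectors lie in $T$ and have the same inner products with $T(J)$. This proves the claim.

Suppose $J\ne\emptyset$ and write $Z=Z(J)$. The claim gives $(\mu,\xi)\le\frac18\|\mu\|^2+2Z^2$. The restriction of $\rho$ to $J$ has squared norm at least $bw(J)/16=32w(J)$, and the restriction of $\xi$ has norm at most $Z$. Thus $\|\mu\|^2\ge16w(J)-Z^2$. The integrand of (C) is therefore at most $3Z^2-w(J)$. Outside $F_2$, Lemma 2(d) bounds this by $-\alpha|\bar J|/60$. On $F_2$ we use $Z\le\|\xi\|$.

If $J=\emptyset$, then $\mu$ equals the deterministic vector $\mu_0=-P_\emptyset X$. Let $\varepsilon=\Pr(J\ne\emptyset)$. The variable $(\mu_0,\xi)$ has mean zero and variance at most $V\|\mu_0\|^2$. Apply Cauchy–Schwarz to its covariance with $\mathbb I\{J=\emptyset\}$. This event then contributes at most
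$$\sqrt{\varepsilon(1-\varepsilon)V}\,\|\mu_0\|-\tfrac{1-\varepsilon}4\|\mu_0\|^2\le\varepsilon V\le V\,\mathbb E|\bar J|.$$

So $(C)\le(V-\alpha/60)\,\mathbb E|\bar J|+O(\alpha/K)$. Since $2V\le\alpha/60$ by (3), adding the three terms proves the lemma. ∎

### A.4 Summing over blocks

Let $q=(1-\frac1K)q^\star+\frac1Kq^0$, and let $y'$ be the next anchor. The three-point inequality for a mirror step gives
$$\min_{u\in\mathcal Q'}\{\ell(u-y)+\kappa D_\Psi(u,y)\}\le\ell(q-y)+\kappa D_\Psi(q,y)-\kappa D_\Psi(q,y').$$
By Lemma 3, $\mathbb E\,\ell(q-y)=\langle q-y,X\rangle$. Therefore
$$\mathbb E\sum_t\langle x^t-q,c^t\rangle\le\mathbb E\Delta+\kappa\,\mathbb E[D_\Psi(q,y)-D_\Psi(q,y')].$$
The divergences telescope over the blocks of each copy. The first one is at most the range of $\Psi$ on $\mathcal Q'$, which is at most $2\alpha NL^2$. Replacing $q$ by $q^\star$ costs at most $H$. Hence
$$\mathcal R_K=O\big(\alpha NL^2+HK/\alpha+H^3Sn_{\rm late}/\alpha\big).$$
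Substituting $\alpha$ proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Assume $m\le K$, since otherwise the bound is trivial. Fix one copy and pad its last block with zero costs. Let $q_j=q^{\pi_j}$, let $X_j$ be the sum of the costs in block $j$, and let $Q_j$ be the $Q$-function of $\pi_j$ under $X_j$. Both $Q_j$ and $\hat Q_j$ take values in $[0,Hm]$. Put $\epsilon=1/(20H)$.

The following facts hold on every outcome:

- Temperatures stay below $2\theta$, so at most $O(N\iota/\gamma)$ blocks are heated.
- The first summand of $\beta_j$ is at most $m$.
- The second summand, the *spike*, vanishes except at $i^*$ in a heated block. There it equals $\iota\gamma\theta_j/\nu_j(i^*)\le\gamma\theta_j$.

### B.1 Failure events

Given the past, $n_j(i)$ is binomial with mean $mq_j(i)/2$. Call block $j$ *good* if
$$|n_j(i)-mq_j(i)/2|\le mq_j(i)/4+\iota/100\qquad\text{for all }i.$$
By Chernoff's bound, a block fails to be good with conditional probability at most $(NK)^{-20}$.

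**Lemma 7.** *If blocks $0,\dots,j-1$ are good, then $q_{j-1}/2\le q_j\le2q_{j-1}$ and*
$$\tfrac18(mq_j+\iota)\le\nu_j\le2(mq_j+\iota),\qquad mq_j(i)\ge\nu_j(i)/4\ \text{ for non-rare }i.\tag{5}$$
*If block $j$ is also good, then $n_j\le6\nu_j$, $n_j(i)\ge\nu_j(i)/20$ for non-rare $i$, and*
$$Hm\le\epsilon\tau_j,\qquad\hat B_j+\pi_j\hat B_j\le\epsilon\tau_j.\tag{6}$$

*Proof.* We use induction on $j$. By (6) for block $j-1$, we have $|r_{j-1}|\le2\epsilon\tau_{j-1}$; for $j=1$ the weights do not change at all. Since $\gamma\le\epsilon$, the ratio $\pi_j/\pi_{j-1}$ lies in $[\mathrm e^{-6\epsilon},\mathrm e^{6\epsilon}]$. Multiplying along trajectories bounds $q_j/q_{j-1}$.

The inequalities for $\nu_j$ and $n_j$ follow by substituting this into the definition of a good block. For non-rare pairs we also use $n_{j-1}\ge\nu_j/2\ge\iota$.

A stopped bonus is at most $6Hm$, plus six times the spike if the probe visits $i^*$, plus $6H\gamma\theta_j$ if it visits a rare pair. At most $6\nu_j(i^*)$ probes visit $i^*$, and at most $12N\iota$ visit a rare pair. Dividing by $n_j(i)\ge\nu_j(i)/20$ gives, for non-rare $i$,
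$$\hat B_j(i)\le6Hm+O(HN\iota\gamma)\,\theta_j/\nu_j(i).$$
The same bound holds for rare $i$, since then $\nu_j(i)<2\iota$.

By (5), $\pi_j(a'|s)/\nu_j(s,a')\le8/(mq_j(s)+\iota)\le16/\nu_j(s,a)$ for all $a,a'$. Since $\theta_j/\nu_j\le\tau_j$,
$$\hat B_j+\pi_j\hat B_j\le12Hm+O(AHN\iota\gamma)\,\tau_j=O\big(\tau_j/(CH)\big).$$
The implied constants do not depend on $C$, so (6) follows. ∎

By (5), the rare pairs have total $q_j$-mass at most $\varpi=16N\iota/m$.

All quantities whose expectations we take below are $O((NK)^{10})$ on every outcome. We may therefore use inequalities that hold on good blocks, at a total additive cost of $O(1)$, which we suppress.

The regret of the copy is at most $Hm+(A)+(B)$. Here $(A)=\mathbb E\sum_{j\ge1}\langle q_j-q^\star,X_j\rangle$, and $(B)$ is the expected cost of the played policies minus that of the frozen ones. Define
$$W=\mathbb E\sum_{j\ge1}\ \sum_{i\text{ active}}q_j(i)\,Q_j^\circ(i)^2/\tau_j(i).$$

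### B.2 Bounding term (A)

**The estimators.** Let $\tilde Q_j(i)$ and $\tilde B_j(i)$ be the expected stopped cost and stopped bonus of a run of $\pi_j$ from $i$, in a uniformly chosen episode of the block.

Given $n_j(i)=n\ge1$, the probes through $i$ form a uniform $n$-subset of the block, and their continuations are independent. So $\hat Q_j(i)$ and $\hat B_j(i)$ have means $\tilde Q_j(i)$ and $\tilde B_j(i)$, and $\hat Q_j(i)$ has variance at most $(Hm)^2/n$. For rare pairs the estimates are exact. At every pair,
$$\tilde Q_j(i)\le X_j(i)+\langle p(\cdot|i),\pi_j\tilde Q_j\rangle,\qquad\tilde B_j(i)\ge2\beta_j(i)+(1+\tfrac1H)\langle p(\cdot|i),\pi_j\tilde B_j\rangle,$$
with equality unless $i$ is rare. Using (1) and $(1-2\epsilon)(1+\frac1H)\ge1+2\epsilon$, we get
$$\langle q^\star,-\tilde Q_j^\circ\rangle\ge(\pi_j\tilde Q_j)(s_{\rm init})-\langle q^\star,X_j\rangle,\tag{7}$$
$$\langle q^\star,(1-2\epsilon)\tilde B_j-(1+2\epsilon)\pi_j\tilde B_j\rangle\ge\langle q^\star,\beta_j\rangle-2(\pi_j\tilde B_j)(s_{\rm init}).\tag{8}$$

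**The weights.** At each state, $\sum_a\omega_jr_j/\tau_j=0$. So $\sum_a\omega_j$ grows by at most $A$ per block, and $0\le\ln\omega_j\le\iota$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, summation by parts gives
$$\sum_j(r_j-r_j^2/\tau_j)\le\sum_j\tau_j(\ln\omega_{j+1}-\ln\omega_j)\le\iota\max_j\tau_j.$$
By (6), $r_j^2/\tau_j\le2(\hat Q_j^\circ)^2/\tau_j+2\epsilon(\hat B_j+\pi_j\hat B_j)$. The definition of $\beta_j$ now yields, at every pair,
$$\sum_j\big[-\hat Q_j^\circ+(1-2\epsilon)\hat B_j-(1+2\epsilon)\pi_j\hat B_j\big]\le\iota\tau_0+m+\sum_j\beta_j.$$
Take the inner product with $q^\star$, take expectations, and apply (7) and (8). The terms $\langle q^\star,\beta_j\rangle$ cancel. Stopping occurs with probability at most $\varpi$, so
$$(\pi_j\tilde Q_j)(s_{\rm init})\ge\langle q_j,X_j\rangle-\varpi Hm,\qquad(\pi_j\tilde B_j)(s_{\rm init})\le6\langle q_j,\beta_j\rangle+6\varpi H\|\beta_j\|_\infty.$$
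By (5), a spike contributes $O(HN\iota\gamma\theta/m)$ to the last bound. All spikes together contribute $\widetilde O(H^3N^2\sqrt m)$. Using $q_j\le2q_{j-1}$ for the first summand of $\beta_j$, we obtain
$$(A)\le48\,\mathbb E\sum_j\big\langle q_j,(\hat Q_j^\circ)^2/\tau_j\big\rangle+\widetilde O\big(H^3m+HNK/m+H^3N^2\sqrt m\big).\tag{9}$$

**The second-order term.** Centering does not increase a second moment, so
$$\big\langle q_j,(\hat Q_j^\circ)^2/\tau_j\big\rangle\le2\big\langle q_j,(Q_j^\circ)^2/\tau_j\big\rangle+\frac4{\tau_0}\big\langle q_j,(\hat Q_j-\tilde Q_j)^2+(Q_j-\tilde Q_j)^2\big\rangle.$$
The variance bound and Lemma 7 give $\mathbb E\langle q_j,(\hat Q_j-\tilde Q_j)^2\rangle=O(NH^2m)$. Also $0\le Q_j-\tilde Q_j\le Hm$ and $\langle q_j,Q_j-\tilde Q_j\rangle\le\varpi H^2m$. So the last term is $O(HN\iota)$ per block.

In the first term, rare pairs contribute at most $2\varpi H^2m^2/\tau_0=O(N\iota)$. Other inactive pairs exist only in heated blocks, and (5) gives $q_j(i)\le8\theta/(m\tau_0)$ for them. They contribute $O(N\iota\sqrt m)$ per heated block. Substituting into (9),
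$$(A)\le96W+\widetilde O\big(H^3m+HNK/m+AH^2N^3\sqrt m\big).$$

### B.3 Bounding term (B)

Fix block $j$, condition on a good past, and drop the index $j$. Let $a^t(i)\in[-H,H]$ be the advantage of $\pi$ under $c^t$, so that $\sum_ta^t=Q^\circ$. For $i=(s,a)$, the variables $\pi(a|s)g^t(i)\in[-H,H]$ are independent over $t$. By Lemma 1, their means are $q(i)a^t(i)/2$.

For active $i$, the unclipped value of $z^t(i)$ has mean $O(H^2m/\tau_0)=O(1/C)$ by (5). By Hoeffding's inequality, it is within $O(H^2m^{3/2}\sqrt\iota/\theta)=O(1/C)$ of this mean, except with probability $(NK)^{-20}$. So clipping changes the total expectation by $O(1)$, which we suppress.

By the value difference lemma, shifting step $h$ changes the value by $-\sum_iq(i)z^t(i)a^t(i)$, where the sum is over the pairs of that step. Each step is shifted with probability $1/(2H)$. By (2), the expected change over the block is
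$$-512\sum_{i\text{ active}}\frac{q(i)}{\tau(i)}\cdot\frac{mq(i)}{\nu(i)}\Big(Q^\circ(i)^2-\sum_ta^t(i)^2\Big).$$
By (5), $mq(i)/\nu(i)\in[1/4,8]$. Also $\sum_ta^t(i)^2\le H^2m\le\tau(i)$. Therefore
$$(B)\le-128W+O(HK/m).$$

### B.4 Conclusion and doubling

Add the two terms. The assumption on $m$ gives $HNK/m\le H^3m$, and the AM–GM inequality gives $AH^2N^3\sqrt m\le H^3m+N^8$. This proves the first claim.

For the second, start with $m=\lceil\sqrt{SAK/H}\rceil$ and restart with $2m$ whenever an episode of the current phase is found to be late. This happens before its trajectory is needed. So each phase coincides with the beginning of a run whose delays are truncated at $m$ and whose later costs are zero. The phases are deterministic, there are $O(L)$ of them, and $m$ is doubled only while $m<d_{\max}$. ∎

## Appendix C: Proof of Theorem 3

Executing a stochastic policy amounts to probing it and forgetting $\sigma$. We may therefore assume that the learner picks deterministic policies using private randomness.

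**Part 1.** We adapt the correlated-noise construction of Cohen, Hazan and Koren (2017). At every step $h\ge2$, the state is uniform over the $S$ states, whatever the previous action. Each such state $s$ has an independent uniform secret action $a^*(s)$.

Let $\mathcal M$ be a set of $M$ simultaneously missing episodes. Outside $\mathcal M$ all costs are zero. For $k\in\mathcal M$, set
$$c^k(s,a)=\tfrac12+Z^k-\epsilon\,\mathbb I\{a=a^*(s)\},$$
with no discount at step 1. The $Z^k\sim\mathcal N(0,\varsigma^2)$ are independent, and
$$\varsigma^{-2}=32\ln(16M),\qquad\epsilon=\tfrac\varsigma6\min\{1,HS\sqrt{A/M}\}.$$
Until all of $\mathcal M$ has been played, only its totals carry information about the secrets. Extend the algorithm arbitrarily to inputs outside the valid range.

Fix a state $s$ and all the other secrets. Let $\Pr_a$ be the law of the interaction up to that time when $a^*(s)=a$. Let $\Pr_0$ be the law with no discount at $s$. Let $n_a$ count the episodes of $\mathcal M$ with $\sigma(s)=a$.

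The conditional laws of a total under $\Pr_0$ and $\Pr_a$ differ only when $\sigma(s)=a$. In that case, condition also on the states at the other steps. Both laws are then mixtures of the same two Gaussian densities $f_0,f_1$, which have variance $H^2\varsigma^2$ and means $\epsilon$ apart. The mixture weights differ by $1/S$, and each mixture dominates $f_0/2$ or $f_1/2$. Bounding the KL divergence by the $\chi^2$ divergence, we get at most
$$\frac2{S^2}\big(\mathrm e^{\epsilon^2/(H\varsigma)^2}-1\big)\le\frac{4\epsilon^2}{(HS\varsigma)^2}.$$
The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1A\sum_a\mathbb E_an_a\le\frac MA+M\sqrt{\frac{2\epsilon^2M}{A(HS\varsigma)^2}}\le\frac{3M}4.$$

Each wrong action at a state costs $\epsilon/S$ in value. So the regret against $a^*$ has mean at least $\epsilon(H-1)M/4$, and it never exceeds $\epsilon(H-1)M$. With probability at least $7/8$, all $|Z^k|\le1/4$, and then all costs lie in $[0,1]$. Hence some valid cost sequence has expected regret at least $\epsilon(H-1)M/8$.

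**Part 2.** We use a combination lock, the standard obstruction to learning from totals alone (cf. Zhuo et al. 2026). Let $n=\lfloor H/2\rfloor$. The agent stays in a good state if its first $n$ actions match a uniformly random secret sequence, and otherwise moves to an absorbing bad state. After step $n$ the good state is absorbing too. The only nonzero cost is $1$, paid in the bad state at every step after $n$.

No trajectory is available during the first $d$ episodes, and each total tests one sequence. Let $k=\lfloor\min\{d,K,A^n/2\}\rfloor$. With probability at least $1/2$, the first $k$ episodes all fail. The optimal policy has cost zero, so the expected regret is at least $Hk/4$. ∎
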